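\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]

\def\ex{\mbox{\rm E\,}}
\def\var{\mbox{\rm Var\,}}
\def\Av{\mbox{\rm Av}}
\def\cC{{\mathcal C}}
\def\cP{{\mathcal P}}
\def\cS{{\mathcal S}}

\begin{document}

\title{Estimating a Structural Distribution Function\\
when the Ordering Avoids a Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate, in $L_1$ distance, the structural distribution function of $M$ cell
probabilities, each $O(1/M)$, from $n=O(M)$ observations. For $n$ proportional to $M$ the
minimax rate is logarithmic if the ordering of the probabilities is arbitrary. We show that
it is algebraic as soon as the ordering avoids one fixed permutation pattern. For a pattern
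of length $k$ this rate is exactly $n^{-1/(4k-5)}$ if the pattern is monotone or $k\le4$,
it is the same up to a logarithmic factor if $k=5$, and otherwise it lies between
$n^{-1/(4k-5)}$ and $n^{-1/(5k-10)}$. For shorter samples, uniformly consistent estimation
is possible if and only if $n/M^{1-1/(2k-3)}\to\infty$, and we find the corresponding
threshold for every proper hereditary class of orderings. For $n$ proportional to $M$, one
estimator based on grouping attains an algebraic rate for every pattern without knowing it.
\end{abstract}

\section{Introduction and results}

In linguistics the structural distribution function describes how an author divides
probability over a vocabulary, regardless of which word gets which share. Suppose that the
vocabulary is a list of $M$ words, the {\it cells}, and that a text consists of $n$
independent draws from it with {\it cell probabilities} $p_1,\dots,p_M$. Write $z_j=Mp_j$.

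\begin{defn}
The structural distribution function of $z=(z_1,\dots,z_M)$ is
\begin{equation}
F_z(x)=\frac1M\sum_{j=1}^M I_{[z_j\le x]}.
\end{equation}
\end{defn}

Throughout we fix constants $B>1$ and $\Lambda\ge1$ and assume
\begin{equation}\label{standing}
\max_j z_j\le B\quad\mbox{and}\quad n\le\Lambda M.
\end{equation}
This is a case of a {\em large number of rare events} in the sense of Khmaladze (1988).
The main example is
\begin{equation}\label{cond}
n,M\to\infty,\qquad n/M\to\lambda\in(0,\infty).
\end{equation}
Our loss is the $L_1$, or Wasserstein, distance $W(F,G)=\int|F(x)-G(x)|\,dx$. If $F_z$
converges weakly, consistency in this distance implies consistency at every continuity
point of the limit.

Earlier results are of two kinds. In the first, neighbours in the list have similar
probabilities, so that cells can be merged into groups. Klaassen and Mnatsakanov (2000) and
van Es, Klaassen and Mnatsakanov (2003) prove consistency in this situation, and
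Radavi\v{c}ius (2020) does so given auxiliary information on the expected frequencies. Van
Es and Kolios (2002) bound the mean squared error of the grouped estimator by $O(n^{-2/5})$
when the $p_j$ come from a smooth monotone density. For a list sorted by probability the
problem is close to monotone density estimation, with its rate $n^{-1/3}$, cf.\ Birg\'e
(1987).

In results of the second kind nothing is assumed about the list, and a Poisson mixture has
to be inverted. See Klaassen and Mnatsakanov (2000, 2020), and Valiant and Valiant (2017)
and Han, Jiao and Weissman (2018) for unbounded $z$. For a Poisson mixing distribution on a
bounded interval the minimax rate in $W$ is $\log\log n/\log n$, cf.\ Miao et al.\ (2024).
Rigollet and Weed (2019) find the same gap, $n^{-1/3}$ against $\log\log n/\log n$, between
isotonic regression with known and with unknown order.

Van Es and Kolios (2002, Remark 1.3) point to the resulting dilemma. One cannot expect to
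know a suitable ordering of a vocabulary, but without it the algebraic rate appears to be
lost. We ask how much has to be known about the ordering. We consider every assumption that
concerns only the relative order of the probabilities along the list, and that stays true
when words are deleted. It turns out that {\em each such assumption gives an algebraic
rate, unless it excludes nothing at all}.

To make this precise, say that a permutation $\sigma$ {\it contains the pattern} $\pi$ if
some subsequence of $\sigma(1),\sigma(2),\dots$ is in the same relative order as the
permutation $\pi$. Otherwise $\sigma$ {\it avoids} $\pi$. A {\it class} $\cC$ is a set of
permutations, with members of every length, that includes all patterns contained in its
members. It is {\it proper} if it is not the set of all permutations. The basic example is
$\Av(\pi)$, the permutations that avoid a given $\pi$ of length $k\ge2$.

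\begin{defn}
A real sequence $y_1,\dots,y_M$ is $\cC$-ordered if there is a $\sigma\in\cC$ of length $M$
such that $y_i<y_j$ implies $\sigma(i)<\sigma(j)$. The index of $\cC$ is the supremum of
the integers $r$ for which every finite sequence with at most $r$ distinct values is
$\cC$-ordered.
\end{defn}

Every proper class has a finite index $r\ge1$, and $\Av(\pi)$ has index $k-1$, see Lemma
\ref{lem:index}. The class $\Av(21)$ describes a sorted list. The class $\Av(321)$
describes a list obtained by shuffling two sorted lists together, for instance two kinds of
words that the author uses at different levels, where we are not told the kind of any word.
If the index is two or more, there is no pair of cells for which we know which is the more
probable.

Let $\Theta(\cC)$ be the set of $\cC$-ordered $z\in[0,B]^M$ with $\sum z_j=M$. The minimax
risk is
\begin{equation}
R_{n,M}(\cC)=\inf_{\hat F}\ \sup_{z\in\Theta(\cC)}\ex W(\hat F,F_z),
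\end{equation}
where $\hat F$ runs over the possibly randomized estimators whose values are distribution
functions on $[0,B]$. Define
\begin{equation}\label{Npsi}
N=\frac{n^{2r-1}}{M^{2r-2}},\qquad
\psi_r(N)=\begin{cases}
N^{-1/(4r-1)}&\mbox{if }r\le3,\\
N^{-1/15}(\log N)^{2/15}&\mbox{if }r=4,\\
N^{-1/(5r-5)}&\mbox{if }r\ge5.
\end{cases}
\end{equation}
The number $N$ acts as an effective sample size. Under (\ref{cond}) it is of order $n$.

\begin{thm}\label{thm:rate}
Let (\ref{standing}) hold and let $\cC$ be a proper class with index $r$. There are positive
constants $c$, $C$ and $N_0$, depending only on $\cC$, $B$ and $\Lambda$, such that for
$N\ge N_0$
\begin{equation}\label{main}
c\,N^{-1/(4r-2)}\le R_{n,M}(\cC)\le C\,\psi_r(N).
\end{equation}
If $\cC=\Av(\pi)$ for some $\pi$, or if $r=1$, then also
\begin{equation}\label{main2}
R_{n,M}(\cC)\ge c\,N^{-1/(4r-1)}.
\end{equation}
\end{thm}

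So under (\ref{cond}) the minimax rate is $n^{-1/3}$, $n^{-1/7}$ or $n^{-1/11}$ when a single
pattern of length two, three or four is excluded, whichever pattern it is. For every proper
class the index also determines exactly how long the text has to be.

\begin{thm}\label{thm:threshold}
Let (\ref{standing}) hold, let $M\to\infty$ and let $\cC$ be a proper class with index $r$.
Then $R_{n,M}(\cC)\to0$ if and only if
\begin{equation}
\frac{n}{M^{1-1/(2r-1)}}\to\infty.
\end{equation}
\end{thm}

For shuffles of sorted lists we can give the exact rate for all $r$. Let $\cS_r$ be the
class of permutations that can be split into at most $r$ monotone subsequences.

\begin{thm}\label{thm:shuffle}
Let (\ref{standing}) hold and let $r\ge1$. Let $\cC$ be $\cS_r$, or $\Av(\pi)$ with $\pi$
increasing or decreasing of length $r+1$. Then, with positive constants depending only on
$r$, $B$ and $\Lambda$, we have for $N\ge N_0$
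\begin{equation}
c\,N^{-1/(4r-1)}\le R_{n,M}(\cC)\le C\,N^{-1/(4r-1)}.
\end{equation}
\end{thm}

The estimators behind these bounds use the class. We next give a simple estimator that
needs only $B$. It is based on {\it Poissonized counts} $\rho_1,\dots,\rho_M$, the cell
counts among the first $\min(T,n)$ words, where $T$ is an independent Poisson$(n/2)$
variable. Put $\mu=n/(2M)$. Divide the list into
\begin{equation}
m=\lceil M^{1/5}\rceil
\end{equation}
groups of consecutive cells whose sizes differ by at most one. Instead of the total count
of a group $I$ we record its frequency spectrum: $f_I(t)$ is the fraction of $j\in I$ with
$\rho_j=t$. For a distribution $G$ on $[0,B]$ let
$\Pi_G(t)=\int e^{-\mu x}(\mu x)^t/t!\,dG(x)$. Let $\hat G_I$ solve the convex problem of
minimizing $\sum_{t\ge0}2^t(\Pi_G(t)-f_I(t))^2$ over all such $G$, and set
\begin{equation}\label{univ}
\tilde F=\sum_I\frac{|I|}{M}\,\hat G_I.
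\end{equation}

\begin{thm}\label{thm:univ}
Let (\ref{standing}) and (\ref{cond}) hold. For every proper class $\cC$ with index $r$,
\begin{equation}
\sup_{z\in\Theta(\cC)}\ex W(\tilde F,F_z)=
\begin{cases}
O(n^{-1/5}\log n)&\mbox{if }r=1,\\
O(n^{-1/(5r)})&\mbox{if }r\ge2.
\end{cases}
\end{equation}
For the class of all permutations, both the maximal risk of $\tilde F$ and the minimax risk
are of exact order $\log\log n/\log n$.
\end{thm}

The logarithmic minimax rate here is a fixed-vocabulary version of the known mixture result.
We include its short proof to complete the dichotomy.

We briefly describe the proofs and the sources of their ingredients. The first step is
combinatorial. For each $w$, a $\cC$-ordered sequence can be cut into $O(1/w)$ stretches, on
each of which its values lie within $w$ of $r$ points. That permutations avoiding a pattern
of length $k$ concentrate locally near $k-1$ values was shown by Cooper (2006) and, for
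limits of permutations, by Garbe et al.\ (2024). We need the sharp number of stretches, and
the index in place of $k-1$. We get both with the theorem of Marcus and Tardos (2004), which
Berendsohn, Kozma and Opler (2024) have used in a related way for optimization problems.

The second step is that a distribution with $r$ atoms is determined by $2r-1$ moments. For a
single $r$-point mixture this gives the rate $n^{-1/(4r-2)}$ of Heinrich and Kahn (2018) and
Wu and Yang (2020), and we borrow from the latter the use of polynomial interpolation to
compare moments with $W$. Here the local distributions are only close to having $r$ atoms,
and the spread of one cluster of values can hide a displacement of the others. We therefore
prove a comparison that allows for spread, and cut more finely where the clusters are far
apart. The lower bounds use moment matching. In the sparse case this device goes back at
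least to Raskhodnikova et al.\ (2009).

\begin{rem}\label{rem:group}
{\rm
The grouped estimator $\hat F_m$ studied by van Es and Kolios is the empirical distribution
function of $m/n$ times the total counts of $m$ groups of equal size. If $m\to\infty$ and
$n/m\to\infty$, it is uniformly consistent over $\Theta(\cC)$ exactly when $\cC$ has index
one. This is shown in Section \ref{techproofs}. So the algebraic rates for $r\ge2$ cannot be
reached by that estimator.
}
\end{rem}

\begin{rem}
{\rm
The upper bounds in Theorems \ref{thm:rate} and \ref{thm:shuffle} use only unbiased
estimators of $z_j,\dots,z_j^{2r-1}$ that are independent over $j$ and have variance
$O(M/N)$. By means of Hermite polynomials they hold, with $N=M$, for any $\cC$-ordered
$z\in[0,B]^M$ observed in standard Gaussian noise. Hence isotonic regression with permuted
responses also has an algebraic rate when the unknown permutation avoids a pattern.
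}
\end{rem}

\begin{rem}
{\rm
We have not found the exact rate for every class. For a single non-monotone pattern a
logarithmic factor remains if $k=5$, and for $k\ge6$ the exponents in the two bounds differ
by a factor less than $5/4$. For other classes with $r\ge2$ there is also the gap between
$4r-2$ and $4r-1$. The constants may grow very fast with $k$, and we do not claim that the
estimators of Theorems \ref{thm:rate} and \ref{thm:shuffle} can be computed efficiently.
}
\end{rem}

\section{Proofs}\label{proofs}

We identify distributions with their distribution functions. The letters $c$ and $C$ denote
positive constants that may change from line to line and may depend on $\cC$, $r$, $B$ and
$\Lambda$, and in Theorem \ref{thm:univ} on $\lambda$. Note that $N\le Cn$ and $n\le\Lambda M$.
An {\it interval} of cells is a set of consecutive cells. For such a set $I$, $G_I$ is the
empirical distribution of the $z_j$, $j\in I$, and $G_I'$ is the same for a second sequence
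$z'$. Recall that $W(G,G')$ is the supremum of $\int\varphi\,d(G-G')$ over functions
$\varphi$ with Lipschitz constant one, and that $W$ is jointly convex. Subsequences of a
$\cC$-ordered sequence, and its images under nondecreasing maps, are again $\cC$-ordered.

For all upper bounds we may assume that the $\rho_j$ are independent Poisson$(\mu z_j)$
variables, with $\mu=n/(2M)$. Indeed, the counts among $T$ words have this law. They agree
with the $\rho_j$ unless $T>n$, which has probability at most $2/n$ by Chebyshev's
inequality. So the risk changes by at most $2B/n$, which is negligible.

\subsection{Proof of Theorem \ref{thm:rate}}

The lemmas of this subsection are proved in Section \ref{techproofs}. The first two contain
the combinatorics.

\begin{lem}\label{lem:index}
Every proper class has finite index. If $\pi$ has length $k\ge2$ then $\Av(\pi)$ has index
$k-1$.
\end{lem}

\begin{lem}\label{lem:cut}
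Let $\cC$ be a proper class with index $r$. There is a constant $K=K(\cC,B)$ with the
following property. For every $\cC$-ordered $z\in[0,B]^M$ and $0<w\le B$, the cells can be
partitioned into at most $K/w$ intervals on each of which $\lfloor z_j/w\rfloor$ takes at
most $r$ values.
\end{lem}

For distributions $G$ and $G'$ on $[0,B]$, and a tuple of {\it nodes}
$X=(x_1,\dots,x_s)\in[0,B]^s$ in which repetitions are allowed, write
\[
\eta_l=\eta_l(G,G')=\sum_{i=1}^l\Big|\int x^i\,d(G-G')\Big|,\qquad
P_X(x)=\prod_{i=1}^s(x-x_i).
\]

\begin{lem}\label{lem:mom}
Let $0<\delta\le1$.

{\rm(i)} For all $G$, $G'$ and $X\in[0,B]^s$, with $C$ depending only on $s$ and $B$,
\begin{equation}\label{momA}
W(G,G')\le2\delta+C\delta^{1-2s}\Big(\int P_X^2\,dG+\eta_{2s}\Big).
\end{equation}

{\rm(ii)} Let $r\ge2$, $0<w\le\delta\le d\le2B$ and $X,X'\in[0,B]^r$. Suppose that every
support point of $G$ is within $w$ of a node of $X$, and likewise for $G'$ and $X'$. Suppose
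also that each of the two supports has diameter at most $d$, and that $X$ has diameter at
least $d/2$. Then
\begin{equation}\label{momB}
W(G,G')\le2\delta+C\delta^{3-2r}\Big(w^2d^{\,2r-4}+\frac{\eta_{2r-1}}{d}\Big).
\end{equation}
\end{lem}

For an array $e=(e_{j,i})$, $1\le j\le M$, $1\le i\le2r-1$, and a real $u\ge1$, define the
seminorm
\begin{equation}
S_u(e)=\frac1M\sum_{i=1}^{2r-1}\ \max_{\mathcal I}\ \sum_{I\in\mathcal I}
\Big|\sum_{j\in I}e_{j,i}\Big|,
\end{equation}
where $\mathcal I$ runs over the families of at most $u$ disjoint intervals. Let $v(z)$ be
the array $(z_j^i)$. It is estimated without bias by the array $Y$ with entries
$(\rho_j)_i/\mu^i$, where $(t)_i=t(t-1)\cdots(t-i+1)$.

\begin{lem}\label{lem:noise}
For all $z\in[0,B]^M$ and $u\ge1$ we have $\ex S_u(Y-v(z))\le C\sqrt{u/N}$.
\end{lem}

\medskip\noindent{\it The upper bound.}
Let $z,z'\in\Theta(\cC)$ and $0<\delta\le1$. Put
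\[
d_\ell=2^\ell\delta,\qquad w_\ell=2^{-(r-2)\ell}\delta,\qquad \ell=0,\dots,L.
\]
Here $L=0$ if $r=1$, and otherwise $L$ is the least integer with $d_L\ge B$, so that
$d_L<2B$. For each distinct width among the $w_\ell$ fix a partition for $z$ and one for
$z'$ as in Lemma \ref{lem:cut}. Let $\cP_\ell$ be the common refinement of those with widths
$w_0,\dots,w_\ell$. The widths are either all equal or decrease by a factor of at least two,
so $\cP_\ell$ has at most $4K/w_\ell$ intervals.

For an interval $I$ let $d(I)$ be the larger of the diameters of $\{z_j:j\in I\}$ and
$\{z_j':j\in I\}$. At stage $\ell=0,\dots,L$ select every $I\in\cP_\ell$ that has
$d(I)\le d_\ell$ and is not contained in an interval selected before. Every $I\in\cP_L$ has
$d(I)\le d_L$, so the selected intervals partition the cells. We claim that an interval
selected at stage $\ell$ satisfies
\begin{equation}\label{local}
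W(G_I,G_I')\le C\delta+C\delta^{2-2r}\,2^{-\ell}\,\eta_{2r-1}(G_I,G_I').
\end{equation}
For $\ell=0$ each of the two distributions is within $\delta$ of the point mass at its mean,
and (\ref{local}) follows.

Let $\ell\ge1$ and let $J\in\cP_{\ell-1}$ contain $I$. Since $J$ was passed over,
$d(J)>d_{\ell-1}$. By symmetry we may suppose that it is the values of $z$ on $J$ that have
diameter greater than $d_{\ell-1}$. These values meet at most $r$ of the sets
$[iw_{\ell-1},(i+1)w_{\ell-1})$, and the smallest and the largest value lie in different
ones. Choose one value from each set that is met, including these two extremes. After
repeating nodes if necessary we obtain an $r$-tuple $X$ of diameter at least $d_\ell/2$.
Form $X'$ by choosing a value of $z'$ on $J$ from each set that these values meet. Now
(\ref{momB}) applies to $G_I$ and $G_I'$ with $d=d_\ell$ and $w=w_{\ell-1}$. Since
\[
\delta^{3-2r}\,w_{\ell-1}^2\,d_\ell^{\,2r-4}=4^{r-2}\delta,
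\]
this proves (\ref{local}).

Multiply (\ref{local}) by $|I|/M$ and add over the selected intervals. By convexity,
\begin{equation}\label{global}
W(F_z,F_{z'})\le C\delta+C\,D\big(v(z)-v(z')\big),
\end{equation}
where $D=\delta^{2-2r}\sum_{\ell=0}^L2^{-\ell}S_{4K/w_\ell}$ is a seminorm that does not
depend on $z$ or $z'$.

Let $\hat z$ minimize $D(Y-v(z'))$ over $z'$ in the compact set $\Theta(\cC)$. If $z$ is the
true sequence then $D(v(z)-v(\hat z))\le2D(Y-v(z))$. So (\ref{global}) and Lemma
\ref{lem:noise} give
\begin{equation}\label{riskbound}
\ex W(F_{\hat z},F_z)\le C\delta+C\,\delta^{3/2-2r}N^{-1/2}\sum_{\ell=0}^L2^{(r-4)\ell/2}.
\end{equation}
The sum is $O(1)$ for $r\le3$, $O(\log(2B/\delta))$ for $r=4$, and $O(\delta^{-(r-4)/2})$
for $r\ge5$. In each case the choice $\delta=\psi_r(N)$ makes the right hand side
$O(\delta)$. This is the upper bound in (\ref{main}).

\medskip\noindent{\it The lower bounds.}
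Divide the list into $m\le M$ intervals whose sizes differ by at most one. Call a sequence a
{\it rising $(m,s)$-staircase} if it takes at most $s$ values on each interval, and all
values on an interval are smaller than all values on the next. Falling staircases are
defined in the same way. Put $b=\min(1,B-1)/2$.

\begin{lem}\label{lem:lower}
Let $\cC$ be any class for which all rising, or all falling, $(m,s)$-staircases are
$\cC$-ordered. If $0<h\le b/m$ and
\begin{equation}\label{klcond}
\frac{2M}{m}\,\frac{e^{4\Lambda}}{(2s-1)!}\Big(\frac{2nh^2}{M}\Big)^{2s-1}\le\frac12,
\end{equation}
then $B\,R_{n,M}(\cC)\ge h/(32s)-Cn^{-1/2}$, where $C$ depends only on $B$ and $\Lambda$.
\end{lem}

Take $s=r$. The left hand side of (\ref{klcond}) is then a constant times $Nh^{4r-2}/m$, and
$n^{-1/2}\le CN^{-1/2}$. For $m=1$ all staircases are $\cC$-ordered, by the definition of
the index. The choice $h=cN^{-1/(4r-2)}$ with small $c$ gives the lower bound in
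(\ref{main}) for $r\ge2$ and large $N$. For $r=1$ that bound follows from (\ref{main2}).

For (\ref{main2}) we check that the staircase condition holds for every $m$. If $r=1$ the
staircases are monotone, and by the Erd\H{o}s--Szekeres theorem $\cC$ includes all
increasing or all decreasing permutations. Next let $\cC=\Av(\pi)$ with $\pi(1)>\pi(k)$. In a
rising $(m,r)$-staircase break the ties on each interval so that $\pi$ is avoided there. In
an occurrence of $\pi$ the first entry exceeds the last. These two entries, and so all
entries of the occurrence, would have to lie in one interval. Hence the staircase is
$\cC$-ordered. If $\pi(1)<\pi(k)$ use falling staircases. Now
$m=\lceil N^{1/(4r-1)}\rceil$, which is at most $M$ for large $N$, and $h=c/m$ with small
$c$ satisfy (\ref{klcond}). This proves (\ref{main2}).

\subsection{Proof of Theorem \ref{thm:threshold}}

The stated condition means that $N\to\infty$, so it is sufficient by (\ref{main}). If it
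fails, then $N<N_1$ along a subsequence, for some constant $N_1\ge N_0$. Let $n'$ be the
least sample size whose value of $N$ is at least $N_1$. Then $n'>n$, this value of $N$ is at
most $2^{2r-1}N_1$, and $n'\le\Lambda M$ for large $M$. Observations can be discarded, so
$R_{n,M}(\cC)\ge R_{n',M}(\cC)$. By (\ref{main}) the latter stays away from zero.

\subsection{Proof of Theorem \ref{thm:shuffle}}

A permutation without a decreasing subsequence of length $r+1$ splits into $r$ increasing
ones: label each entry by the length of the longest decreasing subsequence ending there. By
this and symmetry, $\Av(\pi)\subset\cS_r$ for both monotone $\pi$ of length $r+1$. The lower
bound therefore follows from Lemma \ref{lem:index} and (\ref{main2}), and it suffices to
prove the upper bound for $\cS_r$.

We use some standard facts on interpolation, which will also serve in the proof of Lemma
\ref{lem:mom}. Let $0<\delta\le1$. Convolution with a smooth probability density supported
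on $[-\delta,\delta]$, obtained by rescaling a fixed one, changes a function with Lipschitz
constant one by at most $\delta$. Hence
\begin{equation}\label{smooth}
W(G,G')\le2\delta+\sup_\varphi\int\varphi\,d(G-G'),
\end{equation}
where the supremum is over smooth $\varphi$ with $|\varphi^{(i)}|\le C_i\delta^{1-i}$ for
all $i\ge1$. The divided differences of such a $\varphi$, with repeated nodes allowed,
satisfy
\begin{equation}\label{dd}
|\varphi[x_1,\dots,x_{i+1}]|\le C_i\,\delta^{1-i},\qquad i\ge1.
\end{equation}
The polynomial interpolating $\varphi$ at $X=(x_1,\dots,x_l)$, and its remainder, are
\begin{equation}\label{newton}
\begin{split}
&Q_X(x)=\varphi(x_1)+\sum_{i=1}^{l-1}\varphi[x_1,\dots,x_{i+1}]\,(x-x_1)\cdots(x-x_i),\\
&\varphi(x)-Q_X(x)=P_X(x)\,\varphi[X,x].
\end{split}
\end{equation}

For $X\in[0,B]^{2r}$ let $a(X)=(a_1(X),\dots,a_{2r-1}(X))$ be the coefficients of
$x,\dots,x^{2r-1}$ in $Q_X$. The derivative of a divided difference with respect to a node
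is a divided difference of the next order. So (\ref{dd}) and (\ref{newton}) give, in the
maximum norm,
\begin{equation}\label{coef}
|a(X)|\le C\delta^{2-2r},\qquad |a(X)-a(X')|\le C\delta^{1-2r}|X-X'|.
\end{equation}

Let $z,z'\in\Theta(\cS_r)$. Each splits into at most $r$ weakly monotone subsequences, and
each subsequence extends to a monotone sequence on all cells with values in $[0,B]$. We thus
get tuples $X_1,\dots,X_M\in[0,B]^{2r}$, every coordinate of which is monotone in $j$, such
that $z_j$ and $z_j'$ are both nodes of $X_j$. Consequently
\begin{equation}\label{exact}
\int\varphi\,d(F_z-F_{z'})=\frac1M\sum_{j=1}^M\sum_{i=1}^{2r-1}
a_i(X_j)\big(z_j^i-(z_j')^i\big).
\end{equation}
Let $X_j^{(\ell)}$ be $X_j$ with its coordinates rounded down to multiples of
$2^{-\ell}\delta$, and write
\[
a(X_j)=a(X_j^{(0)})+\sum_{\ell\ge1}\big(a(X_j^{(\ell)})-a(X_j^{(\ell-1)})\big).
\]
By (\ref{coef}) the term with number $\ell\ge0$ is at most $C\delta^{2-2r}2^{-\ell}$. It is a
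function of $X_j^{(\ell)}$, so by monotonicity it is constant on each of at most
$u_\ell=3rB2^\ell/\delta$ intervals that partition the cells. By (\ref{smooth}) and
(\ref{exact}), inequality (\ref{global}) now holds with
$D=\delta^{2-2r}\sum_{\ell\ge0}2^{-\ell}S_{u_\ell}$. Define $\hat z$ as before with this
seminorm. Lemma \ref{lem:noise} gives
\[
\ex W(F_{\hat z},F_z)\le C\delta+C\,\delta^{3/2-2r}N^{-1/2}\sum_{\ell\ge0}2^{-\ell/2},
\]
and we take $\delta=N^{-1/(4r-1)}$.

\subsection{Proof of Theorem \ref{thm:univ}}

Write $\|f\|^2=\sum_t2^tf(t)^2$. The map $G\mapsto\Pi_G$ is continuous from the weak
topology to this norm, so $\hat G_I$ exists. Put
$\epsilon_I=\|\Pi_{\hat G_I}-\Pi_{G_I}\|$, which is at most $2\|f_I-\Pi_{G_I}\|$. The
variable $f_I(t)$ is an average of independent indicators and has mean $\Pi_{G_I}(t)$. Hence
\begin{equation}\label{eps}
\ex\epsilon_I^2\le\frac4{|I|}\sum_t2^t\,\Pi_{G_I}(t)\le\frac{4e^{\mu B}}{|I|}\le Cn^{-4/5}.
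\end{equation}
We have $\int x^i\,dG=\mu^{-i}\sum_t(t)_i\Pi_G(t)$ and $(t)_i\le4^i\,i!\,e^{t/4}$. Since
$e^{1/2}<2$ and $\mu$ stays away from zero, the Cauchy--Schwarz inequality yields
\begin{equation}\label{momeps}
\eta_l(G_I,\hat G_I)\le C^l\,l!\,\epsilon_I,\qquad l\ge1.
\end{equation}

Let $\cC$ be proper with index $r$. Let $w_I$ be the least $w\ge0$ such that all $z_j$,
$j\in I$, are within $w$ of the nodes of some $X\in[0,B]^r$. A group with $w_I>w>0$ is not
contained in a single interval of the partition of Lemma \ref{lem:cut}, so there are at
most $K/w$ such groups. Therefore the $i$-th largest $w_I$ is at most $K/i$, and
\begin{equation}\label{wsum}
\frac1m\sum_Iw_I^{1/r}\le
\begin{cases}
C\,m^{-1}\log(2m)&\mbox{if }r=1,\\
C\,m^{-1/r}&\mbox{if }r\ge2.
\end{cases}
\end{equation}
For an optimal $X$ we have $\int P_X^2\,dG_I\le Cw_I^2$. Apply (\ref{momA}) with $s=r$,
use (\ref{momeps}) and optimize over $\delta$. Together with $W\le B$ this gives
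\[
W(G_I,\hat G_I)\le C(w_I^2+\epsilon_I)^{1/(2r)}\le Cw_I^{1/r}+C\epsilon_I^{1/(2r)}.
\]
The first assertion follows from convexity, $|I|/M\le2/m$, (\ref{eps}) and (\ref{wsum}).

Now let $z$ be unrestricted. By Jackson's theorem, a function with Lipschitz constant one
that vanishes at zero is within $C/l$ on $[0,B]$ of a polynomial of degree $l$. This
polynomial is bounded by a constant on $[0,B]$, so its coefficients are at most $C^l$, cf.\
DeVore and Lorentz (1993). By (\ref{momeps}),
\[
W(G_I,\hat G_I)\le C/l+C^l\,l!\,\epsilon_I.
\]
For $l=\lfloor\log n/(5\log\log n)\rfloor$ we have $C^l\,l!=n^{1/5+o(1)}$, and (\ref{eps})
shows that the risk is $O(\log\log n/\log n)$. For the lower bound use Lemma
\ref{lem:lower} with $m=1$, $h=b$ and $s=\lceil\log M/\log\log M\rceil$. Condition
(\ref{klcond}) holds for large $M$, because $(2s-1)!=M^{2+o(1)}$ and
$(2\Lambda)^{2s-1}=M^{o(1)}$.

\section{Technical proofs}\label{techproofs}

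\subsection{Proof of Lemma \ref{lem:index}}

If $\pi\notin\cC$ has length $k$, then $\pi$ is itself a sequence with $k$ values that is
not $\cC$-ordered. So the index is at most $k-1$.

It remains to show that every sequence with values in $\{1,\dots,k-1\}$ is
$\Av(\pi)$-ordered. This is a discrete counterpart of the sharpness example in Garbe et al.\
(2024). Break the ties among the entries with value $i$ so that their ranks increase from
left to right if $i+1$ precedes $i$ in $\pi$, and decrease otherwise. Suppose that the
resulting permutation contains $\pi$. Let $y_i$ be the original value of the entry that
plays the role of $i$, so that $1\le y_1\le\dots\le y_k\le k-1$. For the least $i$ with
$y_{i+1}\le i$ we have $y_i\ge i$, and hence $y_i=y_{i+1}=i$. The rule for the value $i$
then places the entries playing $i$ and $i+1$ in the order opposite to their order in $\pi$.
This is a contradiction.

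\subsection{Proof of Lemma \ref{lem:cut}}

Fix $\pi\notin\cC$. Marcus and Tardos (2004) proved that there is a constant $c_\pi$ such
that every $U\times U$ matrix of zeros and ones with more than $c_\pi U$ ones has a
submatrix with a one wherever the permutation matrix of $\pi$ has a one. Fix an integer
$q>c_\pi$. By the definition of the index we can also fix a sequence $\xi$, of length $t$
say, that has exactly $r+1$ distinct values and is not $\cC$-ordered.

The sequence $y_j=\lfloor z_j/w\rfloor$ is $\cC$-ordered. Its values lie in
$\{0,\dots,U-1\}$, where $U=\lfloor B/w\rfloor+1\le2B/w$. Scan it from left to right, and
close an interval as soon as it holds $q$ distinct values. Suppose that $U$ intervals are
closed in this way. The matrix recording which value occurs in which of them has $qU$ ones.
So $y$ has a subsequence of distinct values in the same relative order as $\pi$, which
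contradicts $\pi\notin\cC$. Counting a possible unfinished interval at the end, we have at
most $U$ intervals, each with at most $q$ values.

Scan each of these intervals again, and close a piece just before it would acquire an
$(r+1)$-th value. Two consecutive pieces then hold at least $r+1$ values together. Suppose
that one interval yields at least $2t\,2^q$ pieces. Form $t\,2^q$ disjoint pairs of
consecutive pieces, and assign to each pair a set of $r+1$ values occurring in it. At most
$2^q$ sets are available, so some set is assigned to $t$ pairs. Taking a suitable entry from
each of these pairs, we obtain a subsequence of $y$ that equals $\xi$ after an increasing
change of values. This is impossible. So there are at most $2t\,2^qU$ pieces in all, and the
lemma holds with $K=4Bt\,2^q$.

\subsection{Proof of Lemma \ref{lem:mom}}

Let $\varphi$ be as in (\ref{smooth}), and let $Q$ interpolate $\varphi$ at the doubled
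tuple $(X,X)$. By (\ref{newton}),
\begin{equation}\label{split}
\int\varphi\,d(G-G')\le\Big|\int Q\,d(G-G')\Big|
+\sup_x|\varphi[X,X,x]|\int P_X^2\,d(G+G').
\end{equation}

(i) By (\ref{dd}) the first term is at most $C\delta^{2-2s}\eta_{2s-1}$, and the supremum is
at most $C\delta^{1-2s}$. Since $\int P_X^2\,dG'\le\int P_X^2\,dG+C\eta_{2s}$, we obtain
(\ref{momA}).

(ii) Write $\eta=\eta_{2r-1}$ and note that $1\le2B/d$. Call a node of $X$ {\it active} if
it is within $w$ of the support of $G$. An active node is within $2d$ of every support
point. If some node is not active, form an $(r-1)$-tuple $X_0$ from all the active nodes,
with repetitions if necessary. Then $\int P_{X_0}^2\,dG\le w^2(2d)^{2r-4}$, and (\ref{momB})
follows from (\ref{momA}) with $s=r-1$.

So suppose that all nodes of $X$ are active. We may assume that all nodes of $X'$ are active
for $G'$, after replacing the others by copies of an active one. If the convex hulls of the
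two supports are disjoint, then $W(G,G')$ equals the absolute difference of the means. This
is at most $\eta$, and we are done. Otherwise both supports and all nodes lie in an interval
of length $4d$. Then
\[
\int P_X^2\,dG+\int P_{X'}^2\,dG'\le Cw^2d^{\,2r-2}.
\]
The leading terms of $P_X^2$ and $P_{X'}^2$ cancel, so their difference has degree at most
$2r-1$. Its coefficients are at most $Cd$, because $|X-X'|\le4d$. Hence
\begin{align}
\int P_X^2\,dG'
&\le\int P_{X'}^2\,dG'+\int(P_X^2-P_{X'}^2)\,dG+Cd\,\eta\nonumber\\
&\le Cw^2d^{\,2r-2}+Cd\,\eta.\label{cross}
\end{align}

Let $x_-$ and $x_+$ be the extreme nodes of $X$, so that $x_+-x_-\ge d/2$. For any further
nodes $Z$ we have
\[
\varphi[x_-,x_+,Z]=\frac{\varphi[x_+,Z]-\varphi[x_-,Z]}{x_+-x_-}.
\]
The tuple $(X,X)$ contains the pair $x_-,x_+$ twice. Apply the identity once to
$\varphi[X,X]$ and twice to $\varphi[X,X,x]$. In both cases we are left with divided
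differences of order $2r-2\ge2$, so (\ref{dd}) gives
\[
|\varphi[X,X]|\le C\delta^{3-2r}/d,\qquad |\varphi[X,X,x]|\le C\delta^{3-2r}/d^2.
\]
The other divided differences in the nonconstant part of $Q$ have orders $1,\dots,2r-2$, and
are at most $C\delta^{3-2r}\le C\delta^{3-2r}/d$. So the first term in (\ref{split}) is at
most $C\delta^{3-2r}\eta/d$. By (\ref{cross}) the second is at most
$C\delta^{3-2r}(w^2d^{\,2r-4}+\eta/d)$. This proves (\ref{momB}).

\subsection{Proof of Lemma \ref{lem:noise}}

Fix $i\le2r-1$ and put $e_j=(\rho_j)_i/\mu^i-z_j^i$. These variables are independent with
mean zero. For a Poisson$(\theta)$ variable $\rho$ we have
$\ex(\rho)_i^2=\sum_{l=0}^i\binom il^2\,l!\,\theta^{2i-l}$. Since $\mu\le\Lambda/2$, it follows
that $\var e_j\le C\mu^{-i}\le CM/N$. Thus $V=\sum_j\var e_j\le CM^2/N$.

We count large increments by stopping times, in the manner of L\'epingle (1976). Let
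$\Sigma_j=e_1+\dots+e_j$ and $t>0$. Put $\tau_0=0$, and let $\tau_{l+1}$ be the first
$j>\tau_l$ with $|\Sigma_j-\Sigma_{\tau_l}|>t/2$, or $\infty$ if there is no such $j\le M$.
Let $J(t)$ be the number of $l\ge1$ with $\tau_l<\infty$. By optional stopping and the
orthogonality of martingale increments,
\[
\frac{t^2}4\,\ex J(t)\le
\ex\sum_{l\ge0}\big(\Sigma_{\tau_{l+1}\wedge M}-\Sigma_{\tau_l\wedge M}\big)^2=V.
\]
An interval $I$ with $|\sum_{j\in I}e_j|>t$ contains some $\tau_l$. Otherwise the two partial
sums that determine it would both be within $t/2$ of the same $\Sigma_{\tau_l}$. So for every
family $\mathcal I$ of at most $u$ disjoint intervals and every $t_0>0$,
\[
\sum_{I\in\mathcal I}\Big|\sum_{j\in I}e_j\Big|\le ut_0+\int_{t_0}^\infty J(t)\,dt.
\]
The right hand side does not depend on $\mathcal I$. Its expectation is at most
$ut_0+4V/t_0$, which equals $4\sqrt{uV}$ for the best $t_0$. Divide by $M$ and add over $i$.

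\subsection{Proof of Lemma \ref{lem:lower}}

In this proof $\mu=2n/M\le2\Lambda$. Consider the problem of estimating $F_y$ from
independent Poisson$(\mu y_j)$ counts, where $y\in[1,B]^M$ is $\cC$-ordered and its average
$\bar y$ need not be one. Let $R^*$ be the minimax risk of this problem. We first show that
\begin{equation}\label{depois}
R^*\le B\,R_{n,M}(\cC)+Cn^{-1/2}.
\end{equation}
Note that $z=y/\bar y$ belongs to $\Theta(\cC)$. The total count $T$ is Poisson$(2n\bar y)$,
so $P(T<n)\le2/n$. On that event report the point mass at one. If $T\ge n$, keep $n$ of the
$T$ observations at random. Given $T$, their counts are multinomial with probabilities
$z_j/M$. Apply any estimator $\hat F$ of $F_z$ to them, and dilate the result by the factor
$T/(2n)$. Its distance to $F_y$ is at most $\bar y\,W(\hat F,F_z)+B\,|T/(2n)-\bar y|$. The
last term has expectation at most $Cn^{-1/2}$, and (\ref{depois}) follows.

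For $\omega\in\{0,1\}$ let $H_\omega$ put mass $2^{2-2s}\binom{2s-1}i$ at $i/(2s-1)$, for
those $i\in\{0,\dots,2s-1\}$ that have the parity of $\omega$. These are probability
distributions with $s$ atoms, and $W(H_0,H_1)\ge1/(2s-1)$ because their supports are that
far apart. Their moments of order at most $2s-2$ agree, since differences of order $2s-1$
annihilate polynomials of lower degree.

For $a\ge1$ let $H_\omega^a$ be the image of $H_\omega$ under $x\mapsto a+hx$. For
$y\in[a,a+h]$, the likelihood ratio of Poisson$(\mu y)$ with respect to Poisson$(\mu a)$ is
\[
L_y(t)=e^{-\mu(y-a)}(y/a)^t\ge e^{-\mu h}.
\]
Under Poisson$(\mu a)$ we have $\ex L_yL_{y'}=\exp(\mu(y-a)(y'-a)/a)$. Expanding the
exponential and using $h\le1$, we find that the $\chi^2$ divergence between the Poisson
mixtures with mixing distributions $H_0^a$ and $H_1^a$ is at most
\begin{equation}\label{chi}
e^{\mu h}\sum_{i\ge0}\frac{(\mu h^2/a)^i}{i!}\Big(\int x^i\,d(H_1-H_0)\Big)^2
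\le e^{4\Lambda}\,\frac{(\mu h^2)^{2s-1}}{(2s-1)!}.
\end{equation}

Let $I_1,\dots,I_m$ be the intervals of the staircase. Their sizes lie between $M/(2m)$ and
$2M/m$. Put $a_g=1+2h(g-1)$ in the rising case and $a_g=1+2h(m-g)$ in the falling case. For
$\omega\in\{0,1\}^m$ draw the $y_j$ independently, from $H_{\omega_g}^{a_g}$ if $j\in I_g$.
Every outcome is a staircase in $[1,B]^M$, and is therefore $\cC$-ordered. The expectation of
$F_y$ is
\[
F^\omega=\sum_{g=1}^m\frac{|I_g|}M\,H_{\omega_g}^{a_g},
\]
and $\ex W(F_y,F^\omega)\le BM^{-1/2}$ because $\var F_y(x)\le1/M$. The sets $[a_g,a_g+h]$
are disjoint, so
\begin{equation}\label{sep}
W(F^\omega,F^{\omega'})\ge\frac{h}{2m(2s-1)}\,\#\{g:\omega_g\ne\omega_g'\}.
\end{equation}

Given $\omega$ the counts are independent. If $\omega$ and $\omega'$ differ in one
coordinate, then by (\ref{chi}) and (\ref{klcond}) the Kullback--Leibler divergence between
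their laws is at most $1/2$. By Pinsker's inequality so is the total variation distance. By
Assouad's lemma, cf.\ Tsybakov (2009), Theorem 2.12, any estimator of $\omega$ then has, for
some $\omega$, an expected number of wrong coordinates of at least $m/4$.

Given an estimator $\hat F$ in the Poisson problem, let $\hat\omega$ minimize
$W(\hat F,F^{\omega'})$ over $\omega'$. Then
$W(F^{\hat\omega},F^\omega)\le2W(\hat F,F^\omega)$. By (\ref{sep}) there is an $\omega$ with
$\ex W(\hat F,F^\omega)\ge h/(32s)$. Hence $R^*\ge h/(32s)-BM^{-1/2}$, and the lemma follows
from (\ref{depois}) and $M\ge n/\Lambda$.

\subsection{Proof of Remark \ref{rem:group}}

Let $F_m$ be the empirical distribution function of the $m$ group averages of $z$, and let
$q_I$ be the probability of the group $I$. The total count of $I$ has variance at most
$nq_I$, so
\[
\ex W(\hat F_m,F_m)\le\sum_I\sqrt{q_I/n}\le\sqrt{m/n}\to0.
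\]
If the index is one, then $W(F_m,F_z)\le2m^{-1}\sum_Iw_I$. This vanishes uniformly by
(\ref{wsum}), whose proof is valid for every $m$. If the index is at least two, let $z$
alternate between two values at distance $b$, chosen so that $\sum z_j=M$. Then
$z\in\Theta(\cC)$. The group size $M/m$ tends to infinity, so $F_m$ converges to the point
mass at one, whereas $F_z$ converges to a distribution with two atoms.

\vspace{1cm}

\noindent{\bf\Large References}

\begin{description}

\item Berendsohn, B.A., L. Kozma and M. Opler (2024) {\it Optimization with
pattern-avoiding input}, Proc. 56th ACM Symposium on Theory of Computing; arXiv:2310.04236.

\item Birg\'e, L. (1987) {\it Estimating a density under order restrictions: nonasymptotic
minimax risk}, Ann. Statist., 15, 995--1012.

\item Cooper, J.N. (2006) {\it A permutation regularity lemma}, Electron. J. Combin., 13;
arXiv:math/0405266.

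\item DeVore, R.A. and G.G. Lorentz (1993) {\it Constructive Approximation}, Springer,
Berlin.

\item van Es, B., C.A.J. Klaassen and R.M. Mnatsakanov (2003) {\it Estimating the structural
distribution function of cell probabilities}, Austrian J. Statist., 32, 85--98.

\item van Es, B. and S. Kolios (2002) {\it Estimating a structural distribution function by
grouping}, arXiv:math/0203080.

\item Garbe, F., J. Hladk\'y, G. Kun and K. Pek\'arkov\'a (2024) {\it On pattern-avoiding
permutons}, Random Structures Algorithms, 65; arXiv:2208.12712.

\item Han, Y., J. Jiao and T. Weissman (2018) {\it Local moment matching: a unified
methodology for symmetric functional estimation and distribution estimation under
Wasserstein distance}, Proc. 31st Conference on Learning Theory.

\item Heinrich, P. and J. Kahn (2018) {\it Strong identifiability and optimal minimax rates
for finite mixture estimation}, Ann. Statist., 46, 2844--2870.

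\item Khmaladze, E.V. (1988) {\it The statistical analysis of a large number of rare
events}, Report MS-R8804, CWI, Amsterdam.

\item Klaassen, C.A.J. and R.M. Mnatsakanov (2000) {\it Consistent estimation of the
structural distribution function}, Scand. J. Statist., 27, 733--746.

\item Klaassen, C.A.J. and R.M. Mnatsakanov (2020) {\it Optimal rate estimation of the
mixing distribution in Poisson mixture models via Laplace inversion}, Trans. A. Razmadze
Math. Inst., 174, 175--188.

\item L\'epingle, D. (1976) {\it La variation d'ordre $p$ des semi-martingales}, Z.
Wahrsch. Verw. Gebiete, 36, 295--316.

\item Marcus, A. and G. Tardos (2004) {\it Excluded permutation matrices and the
Stanley--Wilf conjecture}, J. Combin. Theory Ser. A, 107, 153--160.

\item Miao, Z., W. Kong, R.K. Vinayak, W. Sun and F. Han (2024) {\it Fisher--Pitman
permutation tests based on nonparametric Poisson mixtures with application to single cell
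genomics}, J. Amer. Statist. Assoc., 119, 394--406.

\item Radavi\v{c}ius, M. (2020) {\it A consistent estimator of structural distribution},
Austrian J. Statist., 49, 99--105.

\item Raskhodnikova, S., D. Ron, A. Shpilka and A. Smith (2009) {\it Strong lower bounds for
approximating distribution support size and the distinct elements problem}, SIAM J. Comput.,
39, 813--842.

\item Rigollet, P. and J. Weed (2019) {\it Uncoupled isotonic regression via minimum
Wasserstein deconvolution}, Inf. Inference, 8, 691--717.

\item Tsybakov, A.B. (2009) {\it Introduction to Nonparametric Estimation}, Springer, New
York.

\item Valiant, G. and P. Valiant (2017) {\it Estimating the unseen: improved estimators for
entropy and other properties}, J. ACM, 64, Article 37.

\item Wu, Y. and P. Yang (2020) {\it Optimal estimation of Gaussian mixtures via denoised
method of moments}, Ann. Statist., 48, 1981--2007.

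\end{description}
\end{document}
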